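# Which Priors Let Bayesian Learning Leave the Convex Hull of Nash Equilibria?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Let a finite game be repeated by players who know their own payoffs, observe past actions, and choose a one-period best reply at each date, under priors that agree with the truth on null events. Nyarko (1992) showed that limit points of forecasts of play are correlated equilibria of the true game. We determine when Nash equilibrium suffices. Call a distribution of types *split* if the types are independent given a signal that every player observes. In every game and every such process, the players' own conjectures approach Nash equilibrium, and public forecasts approach the convex hull of the Nash equilibria, if and only if the distribution of types is absolutely continuous with respect to a countable mixture of split distributions. This holds for any number of players and any standard Borel type spaces. For each number of players, necessity is shown in one fixed game with a payoff-irrelevant binary message. With two players that game is Chicken, and Aumann's correlated equilibrium is a limit point. The main step extracts oblivious transfer from a single draw of any two-player distribution that is singular to all split ones.

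## 1. Introduction.

Let a finite game be played over and over by people who hold private information, or types. Suppose that each knows his own payoffs, sees all past actions, and chooses at every date a best reply to his beliefs about that date. Suppose also that their priors agree about which events are impossible. Nyarko (1992, 1994) proved that the limit points of forecasts of play are then correlated equilibria of the true game. With independent types they are Nash equilibria (Jordan, 1991; see also Jordan, 1995, and Nyarko, 1998). What is it about a distribution of types that makes correlated equilibrium necessary?

Dependence is not the answer. A signal seen by all players may select among Nash equilibria forever. An outsider then forecasts a lottery, but the players themselves are in a Nash equilibrium. The distinctive part of Aumann's (1974) concept lies outside the convex hull of the Nash equilibria.

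We find the exact condition under which learning cannot get there. Call a distribution of types split if the types are independent given a signal that all players observe. Condition (CS) requires absolute continuity with respect to a countable mixture of split distributions. Under (CS), in every game, the players' conjectures **conditional on their own types** come to agree and to form a Nash equilibrium. Public forecasts then approach the convex hull. Whenever (CS) fails, both conclusions can fail, in a game that depends only on the number of players. The supremum of the probability of failure is the mass of the part of the distribution that is singular to all split distributions.

The failure occurs with commonly known payoffs, exact best replies and a common prior. That prior has the same null sets as the true distribution and is arbitrarily close to it. Two restrictions should be kept in mind. The game includes a binary message that does not affect payoffs. And the result, like Nyarko's, concerns limit points, so the dates at which play leaves the convex hull may be rare.

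Sufficiency of (CS) is the easier half. It applies the Jordan–Nyarko argument conditionally on the signal, using Blackwell and Dubins (1962). It covers independent types, types with a joint density, and countable type spaces as in Kalai and Lehrer (1993). Sandroni (1998) gives necessary and sufficient conditions for convergence to Nash equilibrium, but they concern the relation between beliefs and play. Ours concerns only the distribution of types.

The closest earlier work on necessity is in cryptography. From many independent copies of a finite distribution that is not split, two parties can build oblivious transfer and then securely sample any distribution. See Kilian (2000), Nascimento and Winter (2008), and the zero-one law of Wang, Ishwar and Rane (2014). Types, however, are drawn once and need have no product structure. For a single draw, Tyagi and Watanabe (2015) bound oblivious transfer from *above* in terms of the distance from a split distribution. Li and Anantharam (2018) extract a shared key from a single draw, and we borrow their device of hiding a type in a list of decoys. But a shared key gives two players only a lottery over Nash equilibria. We show that a single draw of any distribution singular to the split ones yields an erasure transfer of the kind introduced by Rabin (1981). To our knowledge this is new. We also show that the zero-one law itself fails for a single draw.

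Section 2 illustrates the results. Sections 3–5 set up the model, sections 6–8 state the theorems, and section 9 concludes. The proofs are in the appendix.

## 2. Examples.

**2.1. Chicken.** Each of two players yields (Y) or dares (D):

| | Y | D |
|---|---|---|
| **Y** | 6,6 | 2,7 |
| **D** | 7,2 | 0,0 |

The Nash equilibria are YD, DY, and the one in which each player dares with probability 1/3. Let $\zeta$ put probability 1/3 on each of YY, YD and DY. This is a correlated equilibrium (Aumann, 1974). Every Nash equilibrium satisfies $P(DD)\ge P(YY)/4$, so $\zeta$ is outside their convex hull.

**2.2. Strong dependence.** Let $\tau_1$ be uniform on $[0,1]$. If $\tau_2=\tau_1$ the distribution is split. Now let $\tau_2=\tau_1+e\sqrt2$ modulo 1, where $e$ is a fair bit that neither player sees. The players have no nontrivial common signal. Yet the distribution is a mixture of two split ones, so (CS) holds.

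> **Observation 1:** With these types, $\zeta$ is almost surely not a limit point of forecasts, however the players use messages.

**2.3. A line and a point.** Let $A,B,X$ be independent and uniform on $[0,1]$. Player 1 knows the line $(A,B)$. Player 2 knows the point $(X,AX+B)$ on it. This distribution is singular to every split one (Proposition 5.3).

> **Observation 2:** With these types and a binary message, $\zeta$ can be a limit point of forecasts.

**2.4. A third player.** In the main example of Nyarko (1992), two players see the same infinite sequence of coin tosses and a third sees nothing. Without the third player the distribution is split. With him, any signal seen by all is constant, and the distribution is singular to every split one. This is why his example can sustain an action that belongs to no Nash equilibrium.

**2.5. An initial segment.** Player 1 sees independent fair coins, one for each rational in $[0,1]$. Player 2 sees an independent uniform number $\ell\in[0,1]$ and the coins indexed by rationals up to $\ell$. This distribution is also singular to every split one.

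> **Observation 3:** With these types and a binary message, $\zeta$ can be a limit point, but some strict correlated equilibria of larger games cannot.

## 3. Notation and Standard Facts.

The set of players is $I=\{1,\dots,n\}$, with $n\ge2$. Type spaces $T_i$ are standard Borel, so we may take $T_i=[0,1]$. Put $T=\prod_iT_i$. A *cell* of level $m$ is a product of dyadic intervals of length $2^{-m}$. Powers of two may have negative exponents.

The total variation distance is $\|\lambda-\nu\|=\sup_B|\lambda(B)-\nu(B)|$. We write $\lambda|_F$ for the restriction of $\lambda$ to $F$, and $\ll$ for absolute continuity.

Let $(\mathcal G_t)$ be a filtration. Facts (3.1) and (3.2) are due to Blackwell and Dubins (1962), and (3.3) follows from the triangle inequality.

**(3.1)** If $\lambda\ll\nu$ and $X_t$ is finite-valued and $\mathcal G_{t+1}$-measurable, then $\|\lambda(X_t\in\cdot\mid\mathcal G_t)-\nu(X_t\in\cdot\mid\mathcal G_t)\|\to0$, $\lambda$-a.s.

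**(3.2)** If the $X_t$ are uniformly bounded and $X_t\to0$ a.s., then $E[X_t\mid\mathcal G_t]\to0$ a.s.

**(3.3)** For any probabilities $\lambda,\nu$ and any random variable $X$, $E_\lambda\|\lambda(\cdot\mid X)-\nu(\cdot\mid X)\|\le2\|\lambda-\nu\|$.

## 4. The Model.

**4.1. Games and equilibria.** Player $i$ has a finite action set $S_i$ and a Borel payoff function $u_i(\tau_i,s)$. The *true game* is $u(\tau)=(u_i(\tau_i,\cdot))_{i\in I}$. For a game $g$, a distribution $p$ on $S=\prod_i S_i$, and $a,b\in S_i$, define
$$\Delta_i^{ab}(p;g)=\sum_{s_{-i}}p(a,s_{-i})\,[g_i(b,s_{-i})-g_i(a,s_{-i})].$$
Then $p$ is a *correlated equilibrium* if all these numbers are at most zero. It is *strict* if they are negative whenever $b\ne a$ and $p$ gives $a$ positive probability. A *Nash equilibrium* is a correlated equilibrium that is a product measure. Let $NE(\tau)$ be the set of Nash equilibria of the true game.

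The game *$g$ with messages* is obtained by letting each player choose, along with his action, a bit that affects nobody's payoff.

**4.2. Learning processes.** Types are drawn once from a distribution $\pi$ on $T$. At each date $t$ the players randomize independently, each as a function of his type and the history $h_{t-1}=(s_1,\dots,s_{t-1})$. By Kuhn's theorem they may equally well use independent private dice that they remember. Let $\mu^*$ be the resulting true distribution on $T\times S^\infty$.

A *learning process for $\pi$* consists of a game, such strategies, and priors $\mu_i$ on $T\times S^\infty$ satisfying:

(i) $\mu^*\ll\mu_i$ for each $i$;

(ii) $\Delta_i^{ab}\big(\mu_i(s_t\in\cdot\mid\tau_i,h_{t-1});u(\tau)\big)\le0$, $\mu_i$-a.s., for all $i,t,a,b$.

Condition (i) is Nyarko's (GGH). Condition (ii) is his optimality condition (6.3). That condition holds the distribution of later play fixed when the current action is varied, so the discount factor drops out.

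**4.3. Forecasts and conjectures.** The *public forecast* and player $i$'s *conjecture* are
$$q_t=\mu^*(s_t\in\cdot\mid h_{t-1}),\qquad c_{it}=\mu_i(s_{-i,t}\in\cdot\mid\tau_i,h_{t-1},s_{it}).$$
By (3.1), replacing $\mu^*$ by $\mu_i$ does not change the limit points of $q_t$. We study two properties of a sample path.

**(N1)** $\min_{p\in NE(\tau)}\max_i\|c_{it}-p_{-i}\|\to0$.

**(N2)** Every limit point of $q_t$ lies in the convex hull of $NE(\tau)$.

Property (N1) is convergence to Nash equilibrium in conjectures, in the sense of Aumann and Brandenburger (1995).

## 5. The Countable Splitting Condition.

A distribution $\nu$ on $T$ is *split* if there are Borel functions $f_i$ with $f_1(\tau_1)=\dots=f_n(\tau_n)$, $\nu$-a.s., such that the types are independent given this common value $z$.

**5.1. Condition (CS):** *The distribution $\pi$ is absolutely continuous with respect to a countable mixture of split distributions.*

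Like Nyarko's condition on priors, (CS) depends only on null sets.

**5.2. The split part.** Consider the Borel sets $F$ such that $\pi|_F\ll\nu$ for some split $\nu$. Let $R$ be a countable union of such sets with maximal $\pi$-measure. It is unique up to null sets. By the Lebesgue decomposition, $\pi|_{T\setminus R}$ is singular to every split distribution, and (CS) holds if and only if $\pi(R)=1$.

The following test applies to examples 2.3 and 2.5.

**5.3. Proposition.** *Let $n=2$. Suppose that the law of $\tau_2$ given $\tau_1$ is a.s. nonatomic. Suppose also that two independent draws from the law of $\tau_1$ given $\tau_2$ a.s. determine $\tau_2$. Then $\pi(R)=0$.*

## 6. (CS) Implies that Conjectures Approach Nash Equilibrium.

**6.1. Theorem.** *In every learning process for $\pi$, both (N1) and (N2) hold $\mu^*$-a.s. on the event $\{\tau\in R\}$.*

## 7. Without (CS), Learning Can Leave the Convex Hull.

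**7.1. The test game.** In the game $\Gamma_n$ every pair of players plays Chicken. For each pair, every player outside it either bets on the action of the pair's first member or passes. A correct bet pays 1, a wrong bet pays 0, and a pass pays 0.55. Payoffs are added across pairs. Thus $\Gamma_2$ is Chicken.

In a Nash equilibrium the first member of a pair dares with probability 0, 1/3 or 1. Some bet then pays at least 2/3, so nobody passes.

**7.2. Theorem. (Necessity).** *Let $\pi$ be any distribution of types and let $\varepsilon>0$. There is a learning process for $\pi$, in the game $\Gamma_n$ with messages, with these properties.*

*(a) The players have a common prior $\mu$. It has the same null sets as $\mu^*$, and $\|\mu-\mu^*\|\le\varepsilon$.*

*(b) On an event of $\mu^*$-probability at least $1-\pi(R)-\varepsilon$, both (N1) and (N2) fail. On this event, if $n=2$ then $\zeta$ is a limit point of the forecasts of actions, and if $n\ge3$ then some player passes infinitely often.*

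Theorems 6.1 and 7.2 give our main result.

**7.3. Corollary.** *For any $n\ge2$ and any $\pi$, the following are equivalent:*

*(a) Condition (CS) holds.*

*(b) (N1) holds a.s. in every learning process for $\pi$.*

*(c) (N2) holds a.s. in every learning process for $\pi$.*

*More generally, the supremum over learning processes of the probability that (N1) fails is $1-\pi(R)$. The same is true of (N2).*

**7.4. Remark.** Select infinitely many dates, each on the basis of earlier play. By the martingale strong law, the empirical distribution along these dates merges with the average forecast (compare Nyarko, 1992, Theorem 9.6). So (CS) is also equivalent to the statement that, in every learning process, each such empirical distribution a.s. approaches the convex hull of $NE(\tau)$. For necessity, select the "action dates" in the proof of Theorem 7.2.

## 8. Which Correlated Equilibria Are Reached?

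**8.1. Theorem.** *Let $n=2$, $\pi(R)=0$ and $\varepsilon>0$. Let $g$ be a finite game with commonly known payoffs. In each case below there is a learning process for $\pi$, in $g$ with messages, that satisfies 7.2(a) and in which the conclusion holds with probability at least $1-\varepsilon$.*

*(a) If $g$ is a $2\times2$ game with two strict pure equilibria, every extreme correlated equilibrium is a limit point of the forecasts of actions.*

*(b) Suppose $\tau_i=(\tau_i^1,\tau_i^2,\dots)$, where the pairs $(\tau_1^k,\tau_2^k)$ are finite-valued and independent across $k$. Then any prescribed strict correlated equilibrium of $g$ is such a limit point.*

For types of the form in (b), which need not be identically distributed, $\pi(R)$ is always 0 or 1. Part (b) is then the counterpart of the cryptographic zero-one law. Its independence assumption cannot simply be dropped.

**8.2. Proposition.** *For the types of example 2.5 there is a game $g$ and a strict correlated equilibrium of $g$ that, in every learning process in $g$ with messages, is a.s. not a limit point of the forecasts of actions.*

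## 9. Concluding Remark.

Aumann (1987) derived correlated equilibrium from Bayesian rationality and a common prior. Nyarko showed that repetition lets agreement on null events replace the common prior. The null events of the type distribution also decide whether the long run needs Aumann's concept or can be described by Nash equilibria and lotteries over them. We have not characterized the distributions that reach all correlated equilibria of all games. Nor have we treated players who weigh the effect of today's action on the later play of others.

## 10. Appendix. The Proofs.

**Proof of Proposition 5.3.** Suppose $\pi(R)>0$. Then there are a split $\nu$ and a set $F$ such that $\pi|_F$ and $\nu|_F$ are nonzero and have the same null sets. Draw $z$ under $\nu$. Given $z$, draw two types $x,x'$ of player 1 and two types $y,y'$ of player 2, all independently. By the Cauchy–Schwarz inequality, all four pairs lie in $F$ with probability at least $\nu(F)^4>0$.

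On this event consider the triples $(x,y,x')$, $(x,y',x')$ and $(y,x,y')$. The law of each is absolutely continuous with respect to the corresponding law under $\pi$, in which the outer variables are drawn independently given the middle one. The first two triples give $y=y'$. The third gives $y\ne y'$. //

**Proof of Theorem 6.1.** Fix $\varepsilon>0$. Up to a null set, $R$ is a countable union of sets $F$ of positive measure with two properties: $\pi|_F\ll\nu$ for a split $\nu$, and on $F$ all payoffs are within $\varepsilon$ of those of one game $g$. Fix such an $F$. Let $\lambda=\mu^*(\cdot\mid\tau\in F)$, and let $\hat\nu$ be the law generated by $\nu$ and the players' strategies. Then $\lambda$ is absolutely continuous with respect to $\mu^*$, $\hat\nu$ and each $\mu_i$. Limits below hold $\lambda$-a.s.

Given $\tau$, the probability of a history is a product of factors that each depend on one type. So under $\hat\nu$ the types are independent given $(z,h_{t-1})$. Hence $p_t=\hat\nu(s_t\in\cdot\mid z,h_{t-1})$ is a product measure, and
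$$\hat\nu(s_{-i,t}\in\cdot\mid\tau_i,h_{t-1},s_{it})=p_{-i,t}.$$
Two applications of (3.1) give $\|c_{it}-p_{-i,t}\|\to0$.

By 4.2(ii) and (3.1),
$$\limsup_t\Delta_i^{ab}\big(\lambda(s_t\in\cdot\mid\tau_i,h_{t-1});g\big)\le2\varepsilon .$$
Since $\Delta_i^{ab}$ is linear and $z$ is a function of $\tau_i$, (3.2) gives the same bound for $\lambda(s_t\in\cdot\mid z,h_{t-1})$. By (3.1) this measure merges with $p_t$. So both approach $NE_{2\varepsilon}(g)$, the compact set of product measures with all $\Delta_i^{ab}\le2\varepsilon$.

Now average given $h_{t-1}$. By (3.2), $\lambda(s_t\in\cdot\mid h_{t-1})$ approaches the convex hull of $NE_{2\varepsilon}(g)$. By (3.1), so does $q_t$. Finally, $NE_{2\varepsilon}(g)\subseteq NE_{4\varepsilon}(u(\tau))$, and the latter compact sets decrease to $NE(\tau)$ as $\varepsilon\downarrow0$. //

### Proof of Theorem 7.2.

The plan is as follows. Lemma 7.2.1 turns singularity to split distributions into a failure of conditional independence. Lemmas 7.2.2–7.2.4 use that failure to build one nearly obedient round of play outside the convex hull. Singularity survives every finite history, so the construction can be repeated forever. Lemma 7.2.5 then makes obedience exact.

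**Conversations.** A *conversation* has a bounded number of rounds. In each, players announce elements of countable sets, as Borel functions of their types, their private dice and earlier announcements. At the end each player computes in the same way a private recommendation $a_i$. Let $\omega$ be the transcript. A conversation designed for one distribution is extended arbitrarily to cases that have probability zero under it.

Player $i$'s *regret* is his largest expected gain from replacing $a_i$ by a function of $(\tau_i,\omega,a_i)$. The *error* relative to a distribution $q$ is
$$E\|P(a\in\cdot\mid\omega)-q\|+\sum_iE\|P(a_{-i}\in\cdot\mid\tau_i,\omega,a_i)-q(\cdot\mid a_i)\|,$$
where only actions used by $q$ may be recommended. If $q$ is a correlated equilibrium, regrets are at most a constant times the error. We say that $\lambda$ *generates* $q$ if, with types drawn from $\lambda$, the error can be made arbitrarily small. We use two principles.

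*Stability.* If the law of $(\tau,\omega,a)$ changes by $\delta$, regrets and errors change by $O(\delta)$. For errors this is (3.3).

*Repetition.* Let $\mathcal C$ be a class of distributions such that $\lambda'\ll\lambda\in\mathcal C$ implies $\lambda'\in\mathcal C$. Suppose that for each $\varepsilon>0$ there is $c>0$ with this property: every member of $\mathcal C$ has a conversation and a public event of probability at least $c$, conditional on which the error is at most $\varepsilon$. Then every member generates $q$. Indeed, after a failure the posterior is again in $\mathcal C$, and the players try again with fresh dice. With $k$ attempts the error is at most $\varepsilon+(n+1)(1-c)^k$.

Call a distribution a *$k$-star* if the types $\tau_j$, $j\ne k$, are independent given $\tau_k$. The first lemma is a version, up to absolute continuity, of the double Markov lemma of information theory (see Csiszár and Körner, 2011).

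**Lemma 7.2.1.** *Let $n\ge3$. Suppose that for each $k$ there is a $k$-star $\nu^k$ with $\lambda\ll\nu^k$. Then there is a split distribution to which $\lambda$ is not singular.*

**Proof.** *Step 1: pass to a cell.* Let $\psi_k=d\lambda/d\nu^k$. Summing over the cells $Q$ of level $m$,
$$\sum_Q\lambda(Q)\|\lambda(\cdot\mid Q)-\nu^k(\cdot\mid Q)\|=\tfrac12\int\big|\psi_k-E_{\nu^k}[\psi_k\mid\text{cell}]\big|\,d\nu^k .$$
This tends to zero as $m\to\infty$. A star conditioned on a cell is a star. After conditioning on one cell we may therefore assume $\|\lambda-\nu^k\|\le\varepsilon$ for all $k$, with $\varepsilon$ as small as we wish. For random measures write $A\approx B$ if $E_\lambda\|A-B\|=O(\varepsilon)$. Constants depend only on $n$.

*Step 2: redraw one type.* Let $b_j^k(\tau_k)$ be the law of $\tau_j$ given $\tau_k$ under $\nu^k$. By (3.3), for distinct $j,k,l$,
$$\lambda(d\tau_j\mid\tau_k)\approx b_j^k(\tau_k)\approx\lambda(d\tau_j\mid\tau_k,\tau_l)\approx b_j^l(\tau_l).\tag{10.1}$$
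For $x,x'\in T_1$ put $b(x)=\bigotimes_{j\ne1}b_j^1(x)$ and $d(x,x')=\|b(x)-b(x')\|$. Fix $k\ne1$ and draw $\tilde\tau_1$ afresh from $\lambda(d\tau_1\mid\tau_k)$. We claim that
$$E\,d(\tau_1,\tilde\tau_1)=O(\varepsilon).\tag{10.2}$$
It suffices to compare factors. For $j\ne1,k$, (10.1) gives $b_j^1(\tau_1)\approx b_j^k(\tau_k)\approx b_j^1(\tilde\tau_1)$. For $j=k$ choose $l\ne1,k$. By (10.1) the laws of $(\tau_1,\tau_k,\tau_l)$ and $(\tilde\tau_1,\tau_k,\tau_l)$ differ by $O(\varepsilon)$. Hence $b_k^1(\tau_1)\approx b_k^l(\tau_l)\approx b_k^1(\tilde\tau_1)$.

*Step 3: a gap.* Let $P_x$ be the law obtained by drawing $\tau_2$ from $b_2^1(x)$ and then $\tilde x$ from $\lambda(d\tau_1\mid\tau_2)$. Then $\|P_x-P_{x'}\|\le d(x,x')$. Call $x$ *good* if $\int d(x,\tilde x)P_x(d\tilde x)\le0.04$. By (10.1) and (10.2), $\tau_1$ is good with probability $1-O(\varepsilon)$.

Let $x,x'$ be good and put $d=d(x,x')$. Integrate $d\le d(x,\tilde x)+d(x',\tilde x)$ against the minimum of $P_x$ and $P_{x'}$, which has mass at least $1-d$. This gives $d(1-d)\le0.08$. So $d<0.1$ or $d>0.9$. Thus $d\le0.1$ is an equivalence relation on good types.

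*Step 4: the signal.* By Lusin's theorem choose a compact set $G$ of good types, of probability $1-O(\varepsilon)$, on which $b$ is weakly continuous. Total variation is weakly lower semicontinuous, so the equivalence relation is closed in $G\times G$. For $x\in G$ let $f_1(x)$ be the least member of its class in $G$. This function is lower semicontinuous, hence Borel. Put $f_1=-1$ off $G$.

For $k\ne1$ let $f_k(\tau_k)$ be the least conditional median of $f_1(\tau_1)$ given $\tau_k$. By (10.2),
$$\lambda\{f_k(\tau_k)\ne f_1(\tau_1)\}\le2P\{f_1(\tau_1)\ne f_1(\tilde\tau_1)\}=O(\varepsilon).$$
So the event $B=\{\tau_1\in G,\ f_1(\tau_1)=\dots=f_n(\tau_n)\}$ has probability $1-O(\varepsilon)$.

Define $\lambda'$ by drawing $\tau_1$ from $\lambda$ and the other types from $b(f_1(\tau_1))$, or from $b(\tau_1)$ if $\tau_1\notin G$. Then $\|\lambda-\lambda'\|\le0.1+O(\varepsilon)$, which is less than $\lambda(B)$ for small $\varepsilon$. So $\lambda$ is not singular to $\lambda'(\cdot\mid B)$. Given $f_1(\tau_1)=z\in G$, the measure $\lambda'$ is a product and $B$ is a rectangle. Hence $\lambda'(\cdot\mid B)$ is split. //

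The next lemma treats a sender who is very unsure how well a receiver can guess her secret. A player's *view* consists of his type, the dice he has used, and the transcript.

**Lemma 7.2.2.** *For all $\gamma,\varepsilon\in(0,1)$ there is $W=W(\gamma,\varepsilon)\ge1$ with the following property. After a possibly empty conversation between two players, let the sender have view $v$ and the receiver view $r$. Let $U$ be a function of $v$, with values in a finite set determined by the transcript. Put $\xi_r(u)=P(U=u\mid r)$. Let $\tilde r$ be a conditionally independent copy of $r$ given $v$. Suppose*
$$P\{\xi_r(U)>W\xi_{\tilde r}(U)\}\ge\gamma .$$
*Then the conversation can be continued so that, conditional on a public event of probability at least $\gamma^2/2$, its error relative to $\zeta$ is at most $\varepsilon$.*

**Proof.** Let $L$ be a large power of two, $M=L^2$ and $W=2M^{2L+1}$. Write $\xi=\xi_r(U)$ and $\tilde\xi=\xi_{\tilde r}(U)$. Both are a.s. positive.

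*The threshold.* The sender privately draws $\tilde r$, an integer $k$ uniform on $\{1,\dots,L\}$, and a fair bit $K$. Her threshold $\theta$ is $M^{2k}$ times the least power of two that is at least $\tilde\xi$. Define
$$\mathrm{High}=\{\xi\ge M\theta\},\qquad\mathrm{Low}=\{\xi\le\theta/M\}.$$
Given $\xi$ and $\tilde\xi$, at most one $k$ leads to neither event. So the probability of neither is at most $1/L$.

Let $\phi=P(\mathrm{High}\mid v,\tilde r,k)$, and let $\xi'$ be a third conditionally independent copy of $\xi$. The variable $F=P(\xi'\le\tilde\xi\mid v,r,\tilde r)$ satisfies $P(F\le s)\le s$. Therefore
$$E\phi(1-\phi)\ge P\{\xi>W\tilde\xi,\ \xi'\le\tilde\xi\}=E[F;\ \xi>W\tilde\xi]\ge\int_0^\gamma(\gamma-s)\,ds=\gamma^2/2.\tag{10.3}$$

*The announcements.* A *ticket* is a triple $(u,\vartheta,j)$, where $u$ is a possible value of $U$, $\vartheta\le M^{2L}$ is a power of two, and $j$ is a bit. For each ticket the sender independently draws a Poisson number of decoy copies, with mean $\vartheta$. There are finitely many decoys in all. She adds one copy of $(U,\theta,K)$. She announces the resulting counts $N$ and the number $\hat\phi=\lfloor L\phi\rfloor/L$.

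The receiver calls a ticket *heavy* if $\xi_r(u)\ge M\vartheta$. If exactly one listed copy is heavy, he sets $\hat K$ equal to its bit. Otherwise he sets $\hat K=\bot$. The expected number of heavy decoys is at most $2\sum_u2\xi_r(u)/M=4/M$. Hence, except with probability $4/M$,
$$\hat K=K\text{ on High},\qquad\hat K=\bot\text{ off High}.\tag{10.4}$$

The receiver then says "go" with probability $1-\hat\phi$ if $\hat K=0$, with probability $\hat\phi$ if $\hat K=\bot$, and never if $\hat K=1$. Let $\Sigma$ be the event that he says "go". The sender's recommendation is D exactly when $K=1$. The receiver's is D exactly when $\hat K=0$. We write the sender's action first.

*The sender's beliefs.* Suppose (10.4) held exactly. Given the sender's view before the last announcement, with $K=0$, the events $\Sigma\cap YD$ and $\Sigma\cap YY$ would have probabilities $\phi(1-\hat\phi)$ and $(1-\phi)\hat\phi$. With $K=1$, the event $\Sigma\cap DY$ would have probability $(1-\phi)\hat\phi$, and DD would be impossible. Thus
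$$P(\Sigma)=\tfrac32E\phi(1-\phi)+O(1/L),$$
which is at least $\gamma^2/2$ for large $L$, by (10.3). Moreover,
$$P(\Sigma\cap DD)+E\big|P(\Sigma\cap YY\mid\text{her view})-P(\Sigma\cap YD\mid\text{her view})\big|=O(1/L).\tag{10.5}$$

*The receiver's beliefs.* Fix $r$ and a value $f$ of $\hat\phi$. Put
$$p(u,\vartheta)=P(\mathrm{Low},\ U=u,\ \theta=\vartheta,\ \hat\phi=f\mid r).$$
Whenever this is nonzero, $p(u,\vartheta)\le\xi_r(u)\le\vartheta/M$. Adding one to a Poisson variable of mean $\vartheta$ gives a law whose density with respect to the original is the count divided by $\vartheta$. So, relative to the law of the decoys alone, the law of $N$ on $\{\mathrm{Low},K=j,\hat\phi=f\}$ has density
$$\tfrac12\sum_{u,\vartheta}p(u,\vartheta)N(u,\vartheta,j)/\vartheta .$$
Under the decoy law, the difference between the densities for $j=0$ and $j=1$ has mean zero and variance
$$\sum_{u,\vartheta}\frac{p(u,\vartheta)^2}{2\vartheta}\le\frac{P(\hat\phi=f\mid r)}{2M}.$$
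Apply the Cauchy–Schwarz inequality and sum over the $L+1$ values of $f$:
$$E\big|P(\mathrm{Low},K=0\mid r,\hat\phi,N)-P(\mathrm{Low},K=1\mid r,\hat\phi,N)\big|\le\sqrt{(L+1)/M}.$$
The probability that $\hat K=\bot$ outside Low is at most $1/L+4/M$. The receiver's last die is independent of everything else. Hence
$$E\big|P(\Sigma\cap YY\mid\text{his view})-P(\Sigma\cap DY\mid\text{his view})\big|=O(L^{-1/2}).\tag{10.6}$$

Conditioning on less information can only reduce (10.5) and (10.6). Also, every distribution $q$ on the four outcomes satisfies
$$\|q-\zeta\|\le q(DD)+|q(YY)-q(YD)|+|q(YY)-q(DY)|.$$
So the error conditional on $\Sigma$ is $O(L^{-1/2}\gamma^{-2})$, with an absolute constant. Take $L$ large. //

**Lemma 7.2.3.** *Let $n=2$. If $\lambda$ is singular to every split distribution, then $\lambda$ generates $\zeta$.*

**Proof.** Write $x=\tau_1$ and $y=\tau_2$. Let $\beta_x$ be the law of $y$ given $x$, and $\alpha_y$ the law of $x$ given $y$. Put $\kappa_y=\int\beta_x\,\alpha_y(dx)$. Define two laws of a triple $(x,y,y')$:
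$$\rho=\lambda(dx,dy)\beta_x(dy'),\qquad\tilde\rho=\lambda(dx,dy)\kappa_y(dy').$$
Let $[y]$ be the dyadic interval of level $m$ containing $y$.

*Step 1.* We show that for every $\delta>0$ there is a level $m$ with
$$\rho\{\kappa_y([y'])\le\delta\beta_x([y'])\}\ge0.4.\tag{10.7}$$
Choose $B$ with $\rho|_B\ll\tilde\rho$ and $\tilde\rho(B^c)=0$. Suppose $\rho(B)>1/2$. Since $\rho$ is symmetric in $y$ and $y'$, the set $B$ meets its mirror image in a set of positive measure.

Condition $\rho$ on that intersection. The result is absolutely continuous with respect to $\rho$, to $\tilde\rho$, and to the mirror image of $\tilde\rho$. These are stars centered at $x$, $y$ and $y'$. By Lemma 7.2.1, $\rho$ is not singular to some split law of the triple. The $(x,y)$-marginal of that law is split and is not singular to $\lambda$, a contradiction.

So $\rho(B^c)\ge1/2$. For large $m$, approximate $B^c$ by a set $B'$ depending only on $(x,y,[y'])$, with $\rho(B')\ge0.45$ and $\tilde\rho(B')\le0.05\,\delta$. The part of $B'$ where $\kappa_y([y'])>\delta\beta_x([y'])$ has $\rho$-measure at most $\tilde\rho(B')/\delta$. This proves (10.7).

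*Step 2.* Given $\varepsilon$, define in order
$$W=W(1/40,\varepsilon),\qquad\gamma=\frac{0.075\,e^{-4W}}{2W+1},\qquad\delta=\frac{\gamma}{2W^2\,W(\gamma,\varepsilon)}.$$
These do not depend on $\lambda$. Choose $m$ as in (10.7). By the repetition principle it suffices to obtain conditional error at most $\varepsilon$ on a public event of probability at least $\gamma^2/2$.

Let $\tilde x$ be drawn afresh from $\alpha_y$. If $P\{\beta_x([y])>W\beta_{\tilde x}([y])\}\ge1/40$, apply Lemma 7.2.2 with player 2 as sender and $U=[y]$. Since $\gamma<1/40$, this suffices. Otherwise, by symmetry,
$$P\{W^{-1}\le\beta_x([y])/\beta_{\tilde x}([y])\le W\}\ge0.95.\tag{10.8}$$
We now show that, under (10.8), one announcement makes player 1 a suitable sender.

*Step 3.* A ticket is now a pair $t=(u_t,\vartheta_t)$, where $u_t$ is an interval of level $m$ and $\vartheta_t\le1$ is a power of two. Player 2 privately draws $\tilde x$. Write $e=(y,\tilde x)$. His own ticket $t(e)$ consists of $[y]$ and the least power of two that is at least $\beta_{\tilde x}([y])$. He draws independent Poisson numbers of decoys, with mean $\vartheta_t$ for ticket $t$. He adds his own ticket and announces the counts $N$. Put
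$$G_x=\{t:\ \vartheta_t/(2W)\le\beta_x(u_t)\le W\vartheta_t\}.$$
By (10.8), $t(e)\in G_x$ with probability at least 0.95. Summing geometric series gives $\sum_{t\in G_x}\vartheta_t\le4W$.

Player 1 privately chooses $U$ uniformly among the distinct listed tickets in $G_x$. If there are none, $U$ is a dummy symbol. Her view is in effect $(x,N,U)$, and his is $r=(e,N)$. Given $r$, the law of $x$ is still $\alpha_y$. Markov's inequality therefore gives, for every ticket $t$,
$$\xi_r(t)\le\alpha_y\{x:t\in G_x\}\le2W\kappa_y(u_t)/\vartheta_t.\tag{10.9}$$

*Step 4.* Let $\tilde r=(\tilde e,N)$ be a conditionally independent copy of $r$ given player 1's view. Let $\tilde y$ be the type in $\tilde e$, and put $t=t(e)$ and $\tilde t=t(\tilde e)$. Write $p_x$ for the law of $e$ given $x$, and $P_0$ for the law of the decoy counts. Put
$$V_x(N)=\sum_{t'}p_x\{t(e)=t'\}\,N(t')/\vartheta_{t'} .$$
This is the density of $N$ given $x$, relative to $P_0$. By Bayes' rule, the law of $(e,\tilde e,N)$ given $x$ is
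$$p_x(de)\,p_x(d\tilde e)\,P_0(dN)\,\frac{N(t)N(\tilde t)}{\vartheta_t\vartheta_{\tilde t}V_x(N)}.\tag{10.10}$$

Let $A$ be the event that $t,\tilde t\in G_x$ and $\kappa_{\tilde y}(u_t)\le\delta\beta_x(u_t)$. If $e$ and $\tilde e$ were drawn independently from $p_x$, then $A$ would have probability at least $0.4-0.1=0.3$, by (10.7) and (10.8).

To pass to the law (10.10), use the Poisson identity
$$E_0\big[N(t)\big(N(\tilde t)-1_{\{t=\tilde t\}}\big)\Phi(N)\big]=\vartheta_t\vartheta_{\tilde t}\,E_0\Phi(N+1_t+1_{\tilde t}),$$
valid for $\Phi\ge0$, where $1_t$ is one copy of $t$. Take $\Phi(N)=P(U=t\mid x,N)/V_x(N)$.

Fix $(x,e,\tilde e)\in A$. Under $P_0$, the list contains no ticket of $G_x$ with probability at least $e^{-4W}$. Conditional on this, $V_x(N)$ has mean at most 1. Adding $t$ and $\tilde t$ raises $V_x$ by at most $2W$, and makes $U=t$ with probability at least 1/2. Jensen's inequality gives
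$$P(A,\ U=t)\ge\frac{0.3\,e^{-4W}}{2(2W+1)}=2\gamma .$$
On this event (10.9) gives $\xi_{\tilde r}(U)\le2W^2\delta=\gamma/W(\gamma,\varepsilon)$. On the other hand $t$ is a function of $r$, so $P\{U=t,\ \xi_r(t)\le\gamma\}\le\gamma$. Hence
$$P\{\xi_r(U)>W(\gamma,\varepsilon)\,\xi_{\tilde r}(U)\}\ge\gamma ,$$
and Lemma 7.2.2 applies. //

**Lemma 7.2.4.** *Let $n\ge3$. Up to a null set, $T\setminus R$ can be partitioned into finitely many Borel sets $F$ with the following property. For every distribution $\lambda\ll\pi|_F$ and every $\varepsilon>0$, there is a conversation for $\Gamma_n$ in which all regrets are at most $\varepsilon$ and some player always passes.*

**Proof.** For distinct $i,j$ and nonempty $J\subseteq I\setminus\{i,j\}$, let $\mathcal M_{ijJ}$ be the family of distributions under which $\tau_i$ and $\tau_j$ are independent given $\tau_J$. Define $R_{ijJ}$ from this family as $R$ was defined from the split distributions.

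We claim that the intersection of all the $R_{ijJ}$ lies in $R$, up to a null set. If not, some $\lambda\ll\pi|_{T\setminus R}$ is absolutely continuous with respect to a member of each family. A probability absolutely continuous with respect to a product is absolutely continuous with respect to the product of its own marginals. Applying this given $\tau_J$, we obtain
$$\lambda(d\tau_j\mid\tau_J,\tau_i)\ll\lambda(d\tau_j\mid\tau_J)\quad\text{a.s.}$$
Removing conditioning variables one at a time gives $\lambda(d\tau_j\mid\tau_1,\dots,\tau_{j-1})\ll\lambda(d\tau_j\mid\tau_1)$ a.s. So $\lambda$ is absolutely continuous with respect to a 1-star. Reordering the players gives the same for every $k$. This contradicts Lemma 7.2.1.

It therefore suffices to treat a $\lambda$ that is singular to every member of one family $\mathcal M_{ijJ}$. Let $\tau_i'$ be drawn afresh from $\lambda(d\tau_i\mid\tau_J)$. The laws of $(\tau_i,\tau_j,\tau_J)$ and $(\tau_i',\tau_j,\tau_J)$ are then mutually singular. So some union $B$ of cells of some level $m$ has probability at least $1-\varepsilon$ under the first law and at most $\varepsilon$ under the second.

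The players in $J$ announce their intervals of level $m'\ge m$. Player $i$ draws a decoy from the law of his level-$m$ interval given these announcements. He announces the true interval and the decoy, putting the true one in a position $K\in\{0,1\}$ chosen by a fair coin. Player $j$ lets $\hat K$ be the first position whose interval, together with $(\tau_j,\tau_J)$, lies in $B$. If there is none he puts $\hat K=0$.

By martingale convergence we can choose $m'$ so that the law of this experiment is within $\varepsilon$ of the one whose decoy is the interval of $\tau_i'$. In that experiment $P(\hat K\ne K)\le2\varepsilon$. The two intervals are also exchangeable given $\tau_J$, so $K$ is independent of $(\tau_J,\omega)$.

In their game of Chicken, $i$ dares exactly when $K=1$, and $j$ exactly when $\hat K=0$. One fixed member of $J$ passes on this pair. All other pairs play a fixed pure equilibrium, and all other betting decisions are best replies. By stability all regrets are $O(\varepsilon)$. //

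**Staged play.** Let $g$ be a game, rescaled to have payoffs in $[0,1]$. Fix a Nash equilibrium $p^\circ$ and a strict correlated equilibrium $q^\circ$. Let $A_i$ be the set of actions of $i$ used by $q^\circ$. Choose $c>0$ with $\Delta_i^{ab}(q^\circ;g)\le-c$ for all $a\in A_i$ and $b\ne a$.

In $g$ with messages, a *talk date* is one at which the players draw their actions from $p^\circ$, independently of everything else. Given numbers $\varepsilon_k\in(0,1)$, stage $k=1,2,\dots$ has three parts.

1. On talk dates the players hold a conversation with recommendations in the sets $A_i$. Announcements are sent in a prefix-free binary code.
2. On one *action date*, all messages are 0. Each player follows his recommendation, except that with probability $\varepsilon_k$ he draws uniformly from $A_i$.
3. On one more talk date, player 1 says "quit" with probability $\varepsilon_k$. After "quit", all dates are talk dates with messages 0.

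No decision depends on the actions drawn on talk dates. Let $H_k$ be the history before the $k$th action date, and let $\hat q_{ik}$ be the $\mu^*$-law of the actions at that date given $(\tau_i,H_k)$. Put
$$r_k=\sum_i\max_{a,b}\Delta_i^{ab}(\hat q_{ik};g)\ge0,$$
with $r_k=0$ if stage $k$ is not reached. Then $Er_k$ is at most the expected sum of the regrets at that date.

**Lemma 7.2.5.** *If $\sum_k(1+1/c)^kEr_k\le\varepsilon$, there is a common prior $\mu$ satisfying 4.2(ii) and 7.2(a).*

**Proof.** Define
$$w_k=c^{-1}E\Big[\sum_{m\ge k}(1+1/c)^{m-k}r_m\ \Big|\ \tau,H_k\Big].$$
Summing geometric series gives
$$\sum_kEw_k\le\varepsilon,\qquad cw_k\ge r_k+\sum_{l>k}E[w_l\mid\tau,H_k].\tag{10.11}$$
Let $\nu_k$ be the following finite measure. The pair $(\tau,H_k)$ has density $w_k$ relative to $\mu^*$. The actions at the $k$th action date are drawn from $q^\circ$. Then player 1 quits. Parts 2 and 3 of a stage ensure that $\nu_k\ll\mu^*$. Let $\mu$ be $\mu^*+\sum_k\nu_k$, normalized. It satisfies 7.2(a).

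Fix $i$, $k$, $a\in A_i$ and $b\ne a$. Let $B$ be an event determined by $(\tau_i,H_k)$, on which stage $k$ is reached. Consider the integral over $B$ of the gain from replacing $a$ by $b$ at the $k$th action date. Under $\mu^*$ it is at most $E[r_k;B]$. Under $\nu_k$ it is at most $-cE[w_k;B]$. Under $\nu_l$ it is at most $E[w_l;B]$ for $l>k$, and zero for $l<k$. By (10.11) the total is at most zero. This is 4.2(ii) at action dates.

The $w_k$ do not depend on the actions drawn on talk dates. So under $\mu$ those actions are still independent draws from $p^\circ$. This gives 4.2(ii) at talk dates. //

**Completion of the proof.** The game $\Gamma_n$ has a strict correlated equilibrium that uses every action. Independently for each pair, toss a fair coin between YD and DY. Toss another to decide whether the outsiders are all told the correct bet or all told to pass.

Partition $T$ into $R$ and finitely many other sets $F$. These are the sets of Lemma 7.2.4 if $n\ge3$, and the single set $T\setminus R$ if $n=2$. Put $\varepsilon_k=\eta(2+2/c)^{-k}$, with $\eta>0$ small.

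We define stage $k$ after each of the countably many histories that can precede it. The posterior $\lambda$ on types satisfies $\lambda\ll\pi$. Label each cell with its most likely member of the partition. By martingale convergence, at a fine enough level the label is wrong with probability at most $\varepsilon_k$. The players first announce their intervals at this level.

In a cell labelled $R$, the recommendations are a fixed pure Nash equilibrium. In a cell $Q$ labelled $F$, the players hold the conversation of Lemma 7.2.3 or 7.2.4 for $\lambda(\cdot\mid Q\cap F)$, with error or regrets at most $\varepsilon_k$.

The distance between $\lambda(\cdot\mid Q)$ and $\lambda(\cdot\mid Q\cap F)$ is the conditional probability of a wrong label. By stability, $Er_k=O(\varepsilon_k)$, with a constant depending only on $n$. For small $\eta$, Lemma 7.2.5 gives (a), and the probability of ever quitting is at most $\varepsilon$.

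Consider the event that $\tau\notin R$ and play never quits. Almost surely only finitely many labels are wrong.

Let $n=2$. On cells not labelled $R$, the error terms have summable expectations. So along action dates the forecasts converge a.s. to $\zeta$, and DD occurs only finitely often. Each player's $\mu^*$-conditional belief merges with $\zeta(\cdot\mid a_i)$, and by (3.1) so does his conjecture. Thus at every late action date some player yields while assigning probability near 1/2 to D. Nash equilibria assign 0, 1/3 or 1. Both (N1) and (N2) fail.

Let $n\ge3$. The probability that the label at stage $k$ is not $R$ and nobody passes is $O(\varepsilon_k)$. So a.s. somebody passes at every late action date, and the forecast probability of a pass tends to one along these dates. Hence (N2) fails. A player who passes is best replying, so he assigns D a probability in $[0.45,0.55]$. Hence (N1) fails. //

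### Proofs for Section 8.

**Proof of Theorem 8.1.** It suffices to show that every $\lambda\ll\pi$ generates each target. The staged construction then applies without labels. In (a), cycle through the targets and let $q^\circ$ be the equal mixture of the two strict equilibria. In (b), let $q^\circ$ be the target.

We use the following consequence of stability. Suppose that after a conversation each player uses only his recommendation and a fresh die to decide publicly whether to continue, and to choose a new recommendation. If the probability that both continue is bounded below, the conditional error tends, as the original error vanishes, to the error that the same rule has when the original error is zero.

(a) The extreme points are known (Calvó-Armengol, 2006), and we need only the following. At an extreme point with full support, at least three of the four incentive constraints bind. Some player is then indifferent after both recommendations. He is indifferent at only one belief, so the distribution is a product. An extreme point supported on at most two outcomes is also a product, since a correlated equilibrium on a diagonal is a mixture of pure equilibria. Products are generated without talk.

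Every other extreme point is supported on three outcomes. Relabel so that DD is the missing one. Generate $\zeta$ by Lemma 7.2.3, and let each player continue with a probability that depends on his recommendation. These probabilities can produce any positive relative weights on the three outcomes. Now apply the repetition principle.

(b) Conditioning on a rectangle preserves splitness, as does adjoining constant coordinates. So for each $k$ the set $R$ coincides a.s. with the split part for the signals after the $k$th. Kolmogorov's zero-one law gives $\pi(R)\in\{0,1\}$. Since $\pi(R)=0$, every tail of the signals generates $\zeta$.

The announcements and recommendations of a conversation can be approximated in probability by ones that depend on finitely many signals. The density $d\lambda/d\pi$ can be so approximated in $L^1$. Using disjoint blocks of later signals, $\lambda$ therefore generates the product of any finite number of copies of $\zeta$.

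By approximation assume the target is $q(a,b)=C(a,b)/L$, with integer $C(a,b)$ and $L$. We use a cyclic array, as in Lehrer and Sorin (1997). Form a zero-one matrix with rows $(a,k)$ and columns $(b,l)$, where $a,b$ are actions used by $q$ and $k,l\in\mathbb Z/L\mathbb Z$. The entry is 1 when $k+l\in\{0,\dots,C(a,b)-1\}$. Under the uniform distribution on the ones, $(a,b)$ has law $q$. Given the row, $b$ has law $q(\cdot\mid a)$. Given the column, $a$ has law $q(\cdot\mid b)$.

Generate one copy of $\zeta$ for each row. Player 1 continues if she is told D in exactly one copy, which names her row. Player 2 draws a column uniformly. He continues if the copies in which he is told D are exactly the rows with a zero in that column. Since $\zeta$ excludes only DD, the row and column are uniform on the ones, conditional on both continuing. The probability that both continue is a positive constant. Apply the repetition principle. //

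**Proof of Proposition 8.2.** Each player names a number in $\{0,1,2\}$ and either bets on the other's number or passes. He receives 1 if the numbers differ. He also receives 1 for a correct bet, or 0.55 for a pass. Let $q$ be uniform on the six pairs of unequal numbers, with both players passing. This is a strict correlated equilibrium.

By 4.2(ii), (3.1) and (3.2), the regrets under $\mu^*(\cdot\mid h_{t-1})$ tend to zero a.s. Suppose that on such a path the forecasts tend to $q$ along a subsequence. Work conditionally on $h_{t-1}$ along it. Let $x,y$ be the types and $a,b$ the numbers named. Then $P(a=b)=o(1)$. Neither player can guess the other's number with probability above $0.55+o(1)$, since he would otherwise gain by betting.

Let $(y',b')$ be a conditionally independent copy of $(y,b)$ given $x$, and let $\ell,\ell'$ be the endpoints in $y,y'$. Player 1 could guess $b'$, so $P(b'\ne b)\ge0.45-o(1)$. By symmetry,
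$$P(b'\ne b,\ \ell'\le\ell)\ge0.225-o(1).$$

The likelihood of the history is a function of $x$ times a function of $y$. So the law of $(y',b')$, given $x$, $\ell$ and $\ell'\le\ell$, depends only on $\ell$ and the coins up to $\ell$. Player 2 can therefore draw $b''$ from it. Then $P(b''\ne b)\ge0.225-o(1)$.

The variable $P(\ell'\le\ell\mid x,\ell)$ is uniform on $[0,1]$. So $P(b''=a)\le\eta+P(b'=a)/\eta$ for every $\eta>0$. Since $P(b'=a)=P(b=a)$, it follows that $P(b''=a)=o(1)$.

Let player 2 guess the third number when $b''\ne b$. Otherwise let him guess uniformly between the two numbers other than $b$. He is right with probability at least $0.5+0.1125-o(1)$. This contradicts the bound $0.55+o(1)$. //
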